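# A Short Proof of the Kuhn–Tucker and Lagrangian Multiplier Theorems for Set-Valued Maps in Linear Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Li obtained Kuhn–Tucker conditions and operator multipliers for weak minimizers of set-valued problems in real linear spaces whose ordering cones have nonempty algebraic interiors. We prove both results directly from Zorn's lemma, assuming their generalized subconvexlikeness, Slater's condition, and their hypothesis that no infeasible point satisfies the inequality constraint strictly. One identity shows that the objective direction is an order unit, and this yields a multiplier that is already normalized. No separation or alternative theorem is invoked. Two of the original hypotheses turn out to be unnecessary, and the multiplier of the equality constraint can be taken to be zero.

**Key words:** Generalized subconvexlikeness, order units, optimality conditions, Lagrangian multipliers, real linear spaces.

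## 1. Introduction

Multiplier rules for set-valued vector optimization have been studied under many convexity assumptions. Corley [1] obtained operator multipliers for cone-convex problems. Huang and Li [2] treated generalized subconvexlike maps, with equality and inequality constraints, in linear spaces without topology. Hernández, Jiménez and Novo [3] developed alternative theorems further in such spaces. In topological spaces, Zeng [4] considered presubconvexlike maps, and Schrage [5] unified several multiplier rules for inequality constraints.

Lemma 4.1 of [5] is the shortest related argument known to us. Like [2] and [4], it first obtains a Fritz John multiplier by separation, and then excludes by contradiction the possibility that its objective component vanishes. In linear spaces, the separation theorem is itself usually derived from the Minkowski gauge and the Hahn–Banach theorem; see [6, Theorem 3.3]. The proofs in [2] also use an alternative theorem, a case distinction, a scalarization theorem, and a lemma on the preservation of subconvexlikeness.

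Here we prove the main results of [2], Theorems 3.1 and 4.1, without these steps. We project away the equality constraint and apply Slater's condition *before* any functional is chosen. By the identity (7) below, each vector $(e,O)$, with $e$ algebraically interior to the objective cone, is an order unit. The multiplier is then the ratio of a vector to this unit in a total order. It equals $1$ at $(e,O)$ by construction, so no degenerate case arises. Zorn's lemma is the only result quoted in the proofs.

The tools are classical. Lemma 2.1, which we prove in full, is a form of Krein's theorem on positive functionals [7]. Its proof uses Hammer's semispaces [8] and the comparison of vectors in a totally ordered space, as in Hausner and Wendel [9]. For scalar objectives, multipliers are obtained without a Fritz John stage in perturbational duality [10] and by Simons [11]. The rank-one operator of Section 4 is that of [1, 2]. Our contribution is the direct reduction of the theorems of [2] to Lemma 2.1, together with the removal of hypotheses that it allows.

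Section 2 contains the notation and the lemma. Section 3 gives the optimality conditions, and Section 4 the operator multipliers.

## 2. Notations and Preliminaries

All linear spaces are real, and $O$ is the zero of each. The algebraic dual of $Y$ is $Y^*$, with pairing $\langle y,y^*\rangle$. Operations and inequalities involving sets are understood elementwise. For $B\subset Y$, put $\operatorname{cone}(B)=\{tb\mid t\ge0,\ b\in B\}$. The algebraic interior $B^i$ consists of the points $b$ such that, for each $y\in Y$, we have $b+ty\in B$ whenever $|t|$ is small enough.

Let $Y_+\subset Y$ be a convex cone containing $O$, and let $Y_+^*=\{y^*\in Y^*\mid\langle Y_+,y^*\rangle\ge0\}$. By its definition, $Y_+^i$ is stable under multiplication by positive numbers and under addition of elements of $Y_+$. For $e\in Y_+^i$ and $y\in Y$, we have $y+(t-1)e\in Y_+$ when $t$ is large. Adding $e$ gives

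$$y+te\in Y_+^i\quad\text{for all large }t.\tag{1}$$

**Definition 2.1** A map $F:D\to2^Y$ is *generalized subconvexlike* on $D$ if $\operatorname{cone}(F(D))+Y_+^i$ is convex, where $F(D)=\bigcup_{x\in D}F(x)$.

**Lemma 2.1** Let $C$ be a subset of a linear space $E$ such that

$$C+C\subset C,\qquad tC\subset C\ \ (t>0),\qquad O\notin C.\tag{2}$$

Let $u\in E$ be an *order unit* for $C$: for each $v\in E$ there is $t>0$ with $v+tu\in C$. Then some $\ell\in E^*$ satisfies $\ell(u)=1$ and $\ell(C)\ge0$.

**Proof.** Unions of chains preserve (2), so Zorn's lemma gives a maximal set $P\supset C$ satisfying (2). If $v\ne O$ and $-v\notin P$, then
$$P\cup\{p+tv\mid p\in P\cup\{O\},\ t>0\}$$
also satisfies (2), whence $v\in P$. Thus the relation $v\prec w$, defined by $w-v\in P$, is a strict total order on $E$, compatible with addition and positive multiples. The hypothesis on $u$, applied to $O$, gives $O\prec u$.

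For $v\in E$, the sets $\{t\in\mathbb R\mid tu\prec v\}$ and $\{t\in\mathbb R\mid v\prec tu\}$ are nonempty, by the same hypothesis applied to $\pm v$. The first lies below the second, and together they omit at most one number. We may therefore define the real number

$$\ell(v)=\sup\{t\mid tu\prec v\}=\inf\{t\mid v\prec tu\}.$$

The first expression is superadditive in $v$, the second is subadditive, and both are positively homogeneous. Hence $\ell$ is linear. The first expression also gives $\ell(u)=1$ and $\ell(P)\ge0$. $\square$

## 3. Optimality Conditions

Let $Y,Z,W$ have pointed convex cones $Y_+,Z_+,W_+$ with nonempty algebraic interiors. The product space carries the product cone, whose algebraic interior is $Y_+^i\times Z_+^i\times W_+^i$. Let $D$ be a nonempty set, and let $F:D\to2^Y$, $G:D\to2^Z$, $H:D\to2^W$ have nonempty values. We study the problem

$$\min_{x\in K}F(x),\qquad K=\{x\in D\mid -G(x)\cap Z_+\ne\emptyset,\ O\in H(x)\}.\tag{P}$$

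**Definition 3.1** A pair $(x_0,y_0)$ is a *$Y_+$-weak minimizer* of (P) if $x_0\in K$, $y_0\in F(x_0)$ and $(y_0-F(K))\cap Y_+^i=\emptyset$.

**Theorem 3.1** Assume that:

(i) $(x_0,y_0)$ is a $Y_+$-weak minimizer of (P);

(ii) $I(x)=(F(x)-y_0)\times G(x)\times H(x)$ is generalized subconvexlike on $D$, and $-G(D\setminus K)\cap Z_+^i=\emptyset$;

(iii) $-G(x')\cap Z_+^i\ne\emptyset$ for some $x'\in D$.

Then, for each $e\in Y_+^i$, there is $(y^*,z^*,w^*)\in Y_+^*\times Z_+^*\times W_+^*$ with $\langle e,y^*\rangle=1$, and so $y^*\ne O$, such that

$$\inf\bigcup_{x\in D}\big(\langle F(x),y^*\rangle+\langle G(x),z^*\rangle+\langle H(x),w^*\rangle\big)=\langle y_0,y^*\rangle,\tag{3}$$

$$\inf\big(\langle G(x_0),z^*\rangle+\langle H(x_0),w^*\rangle\big)=0,\tag{4}$$

$$\inf\langle G(x_0),z^*\rangle=0.\tag{5}$$

The infima are attained, and one may take $w^*=O$.

**Proof.** In $Y\times Z$, put

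$$A=\bigcup_{x\in D}(F(x)-y_0)\times G(x),\qquad C=\operatorname{cone}(A)+(Y_+^i\times Z_+^i).\tag{6}$$

The set $C$ is the projection of the convex set $\operatorname{cone}(I(D))+(Y_+^i\times Z_+^i\times W_+^i)$. It is therefore convex. It is also stable under positive multiples, and hence under addition.

Suppose $O\in C$. Since (i) implies $O\notin Y_+^i$, the coefficient in $\operatorname{cone}(A)$ is positive. Dividing by it, we find $x\in D$, $y\in F(x)$ and $z\in G(x)$ with $y_0-y\in Y_+^i$ and $-z\in Z_+^i$. Then $x\in K$ by (ii), contrary to (i). So $C$ satisfies (2).

By (iii), $A$ contains a point $(b,-d)$ with $d\in Z_+^i$. Given $(y,z)\in Y\times Z$, use (1) to choose $s>0$ with $z+sd\in Z_+^i$, and then $t>0$ with $y-sb+te\in Y_+^i$. We get

$$(y,z)+t(e,O)=s(b,-d)+(y-sb+te,\ z+sd)\in C.\tag{7}$$

Thus $(e,O)$ is an order unit. Lemma 2.1 gives a functional $\ell(y,z)=\langle y,y^*\rangle+\langle z,z^*\rangle$ with $\langle e,y^*\rangle=1$ and $\ell(C)\ge0$.

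If $v\in A\cup(Y_+\times Z_+)$, then $v+\varepsilon(e,d)\in C$ for every $\varepsilon>0$, so $\ell(v)\ge0$. This says that $y^*\in Y_+^*$, $z^*\in Z_+^*$ and

$$\langle F(x),y^*\rangle+\langle G(x),z^*\rangle\ge\langle y_0,y^*\rangle\qquad\text{for all }x\in D.\tag{8}$$

Taking $x=x_0$ and $y_0\in F(x_0)$ gives $\langle G(x_0),z^*\rangle\ge0$. As $x_0\in K$, there is $z_0\in G(x_0)\cap(-Z_+)$, and necessarily $\langle z_0,z^*\rangle=0$. With $w^*=O$, we obtain (3)–(5), the infima being attained at $x_0,y_0,z_0$. $\square$

**Remark 3.1** This contains [2, Theorem 3.1], which assumes in addition that $O\in H(D)^i$ and $O\in H(x')$. The former is not needed, and the latter follows from (ii). We have stated (ii) and (5) as they occur in the proof in [2]; with $D$ in place of $D\setminus K$, (ii) would contradict (iii).

If empty values are allowed, the points where $I(x)=\emptyset$ can be deleted from $D$. One needs only $F(x')\ne\emptyset$, which [2] also uses tacitly.

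**Remark 3.2** The choice $w^*=O$ is made possible by the second half of (ii), but the method does not depend on that hypothesis. Keep (i) and (iii), and replace (ii) by the assumptions that $O\in H(D)^i$, that $O\in H(x')$, and that
$$C'=\operatorname{cone}(I(D))+(Y_+^i\times Z_+^i\times\{O\})$$
is convex. Then $C'$ satisfies (2) as before, because the third coordinate now supplies $O\in H(x)$.

Put $u=(e,O,O)$. Since $\operatorname{cone}(H(D))=W$, each $v\in Y\times Z\times W$ has the same third coordinate as some $c\in C'$. Identity (7), with $(b,-d,O)\in I(x')$, gives $v-c+tu\in C'$ for some $t>0$, and so $v+tu\in C'$. Lemma 2.1 applies. Perturbing by $\varepsilon(e,d,O)$ shows that the resulting functional is nonnegative on $I(D)$ and on $Y_+\times Z_+\times\{O\}$. Since $O\in H(x_0)$, we obtain (3)–(5) as before, with $y^*\in Y_+^*$, $z^*\in Z_+^*$, $\langle e,y^*\rangle=1$, and $w^*\in W^*$ of unrestricted sign.

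## 4. Lagrangian Multipliers

Write $L(W,Y)$ for the linear operators from $W$ to $Y$, and $L_+(Z,Y)$ for the linear operators $T:Z\to Y$ with $T(Z_+)\subset Y_+$. A pair $(T,M)\in L_+(Z,Y)\times L(W,Y)$ determines the unconstrained problem

$$\min_{x\in D}L(x,T,M),\qquad L(x,T,M)=F(x)+T(G(x))+M(H(x)).\tag{UP}$$

Its weak minimizers are defined as in Definition 3.1, with $D$ and $L(\cdot,T,M)$ in place of $K$ and $F$.

**Theorem 4.1** Assume (i)–(iii) of Theorem 3.1. Then there is $(T,M)\in L_+(Z,Y)\times L(W,Y)$ for which $(x_0,y_0)$ is a $Y_+$-weak minimizer of (UP) and
$$O\in T(G(x_0))\cap M(H(x_0)).$$
One may take $M=O$ and $T$ of rank at most one.

**Proof.** Take $e,y^*,z^*,z_0$ as in the proof of Theorem 3.1, and put $T(z)=\langle z,z^*\rangle e$ and $M=O$. Then $T\in L_+(Z,Y)$ and $T(z_0)=O$. Hence $O\in T(G(x_0))\cap M(H(x_0))$ and $y_0\in L(x_0,T,M)$.

Let $x\in D$ and $v\in L(x,T,M)$. Since $\langle e,y^*\rangle=1$, inequality (8) gives $\langle y_0-v,y^*\rangle\le0$. For every $\varepsilon>0$, the functional $y^*$ is therefore negative at $y_0-v-\varepsilon e$, so this point lies outside $Y_+$. Thus $y_0-v\notin Y_+^i$. $\square$

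**Remark 4.1** The hypotheses of [2, Theorem 4.1] imply (i)–(iii), so that theorem follows in full. Its assumptions that $O\in H(D)^i$ and that $F-y_0$ is generalized subconvexlike on $K$ are not needed.
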